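# DRIFT ESTIMATION WITH COLORED NOISE: VELOCITY-WEIGHTED HISTOGRAMS AND MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potentials in molecular dynamics are commonly estimated by taking the logarithm of a smoothed histogram. We study this problem for a stationary Langevin equation on the $d$-dimensional torus, observed continuously on $[0,T]$. The noise is generated by an Ornstein–Uhlenbeck bath, satisfies the fluctuation-dissipation relation, and has a positive spectral density decaying like $|\omega|^{-2k}$. For potentials of Hölder smoothness $s\ge2$, the minimax $L^2$ rate is $T^{-s/(2s+(d-1-2r)_+)}$ with $r=\min\{s,k+\frac12\}$, up to a logarithm when $d-1=2r$. Thus, in any dimension, finite smoothness of the potential and of the noise suffices to learn the whole potential at the parametric rate. No fixed kernel smoothing of the histogram attains the optimal rate for the density. We attain it by weighting each Fourier mode of the empirical measure with a power of the velocity along its wave vector. When $2r>d-1$, the resulting density estimator is unbiased and needs no bandwidth. The upper bound uses no equation of motion: it holds for sufficiently mixing stationary processes with Maxwellian velocities of regularity $r>1$.

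**Key words.** nonparametric estimation, generalized Langevin equation, colored noise, minimax rate, empirical measure, free energy, molecular dynamics

**AMS subject classifications.** 62M05, 62G07, 62C20, 82C31

## 1. Introduction.

A standard way to recover an energy landscape from a trajectory is to smooth the empirical measure of the positions and take its logarithm. Pokern, Stuart, and Vanden-Eijnden [16] showed that, for Smoluchowski and Langevin equations driven by white noise, this procedure is a regularized form of maximum likelihood. They asked how estimation should be carried out when the noise is colored, and how far the link between the two approaches extends. We show that with colored noise the smoothed histogram has a suboptimal rate in every dimension, and that a simple reweighting of it is optimal.

Consider the generalized Langevin equation on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$,

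$$\dot Q_t=P_t,\qquad \dot P_t=-\nabla V(Q_t)-\int_0^tK(t-u)P_u\,du+\xi_t. \tag{1.1}$$

The coordinates of $\xi$ are independent stationary Gaussian processes with covariance $\beta^{-1}K(|t-u|)$, and $\beta$ is known. As proposed in [16, section 5], the noise comes from an Ornstein–Uhlenbeck process. We assume that its spectral density is positive and decays like $|\omega|^{-2k}$; exponential memory corresponds to $k=1$. In equilibrium, $Q_t$ has density $\rho\propto e^{-\beta V}$, and $P_t$ is Gaussian and independent of $Q_t$.

Suppose that $V$ has Hölder smoothness $s\ge2$ and that a stationary path $\{Q_t\}_{t\in[0,T]}$ is observed. Our main result is that, apart from a logarithm when $d-1=2r$, the best possible $L^2$ error for $V$ is of order

$$\varepsilon_T=T^{-\frac{s}{2s+(d-1-2r)_+}}, \tag{1.2}$$

where $r=\min\{s,k+\frac12\}$ is the regularity of the velocity as a function of time. There are three regimes.

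1. If $2r>d-1$, the rate is $T^{-1/2}$, as if $V$ depended on finitely many parameters. For exponential memory this covers $d\le3$.

2. If $2r<d-1$ and $s\ge k+\frac12$, the rate is $T^{-s/(2s+d-2k-2)}$. Each derivative of the noise removes two dimensions from the problem.

3. If $2r<d-1$ and $s<k+\frac12$, the rate is $T^{-s/(d-1)}$. The error is then set by the size of the gaps that the trajectory leaves unvisited.

Kernel smoothing of the histogram estimates $\rho$ at best at the rate $T^{-s/(2s+d-1)}$, whatever the value of $k$. To see where the loss occurs, write a Fourier coefficient of the empirical measure as

$$\frac1T\int_0^Te^{-i\kappa\cdot Q_t}\,dt. \tag{1.3}$$

For large $|\kappa|$ this is an oscillatory integral. It is dominated by the times at which $\kappa\cdot P_t=0$, when the path grazes a level set of $\kappa\cdot q$. Because the law of the velocity is known, these times can be suppressed without creating any bias. Indeed,

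$$\frac{\beta^m}{(2m-1)!!}\,\frac1T\int_0^T\Big(\frac{\kappa\cdot P_t}{|\kappa|}\Big)^{2m}e^{-i\kappa\cdot Q_t}\,dt \tag{1.4}$$

has the same expectation as (1.3) for every integer $m\ge0$. For large $m$ we can integrate by parts in time as often as the regularity of $P$ permits, gaining a factor $|\kappa|^{-1}$ each time. Our estimator is (1.4), tapered at the ends of $[0,T]$. It involves neither the forces nor the memory kernel.

The case $m=1$ is implicit in the Langevin likelihood of [16, (3.13)]. Up to boundary terms, the part of that functional which depends on $V$ is the time average of $\frac12|\nabla V(Q)|^2-P\cdot\nabla^2V(Q)P$. Formally inserting $\rho\nabla V=-\beta^{-1}\nabla\rho$ in its Euler–Lagrange equation gives (1.4) with $m=1$. In [16] the empirical measure is instead first replaced by a product of position and momentum densities, which leads to $m=0$.

Several earlier lines of work are relevant. It is classical that rough paths can give kernel density estimators a parametric rate [3], and that differentiable paths lose a logarithm already when $d=1$ [18]. For elliptic diffusions with $d\ge3$ the rate for the invariant density is $T^{-s/(2s+d-2)}$ [4], [19]. Kinetic equations with white noise are treated in [7] and [8]. For colored noise, estimation of drift parameters and of memory kernels is studied in [12], [15], and [21]. After one integration by parts, the case $m=1$ of (1.4) is a version of the force-based density estimators of [1] and [2]. The use of level crossings to measure a density goes back to Rice [17], and the role of the set $\kappa\cdot p=0$ is familiar from velocity averaging lemmas [9]. We are not aware of an earlier use of the higher weights in (1.4), or of a minimax rate for the potential in (1.1).

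The paper proceeds as follows.

1. In section 2, we analyze the estimator for general equilibrium processes with inertia.

2. In section 3, we apply this analysis to (1.1) and prove the lower bounds.

3. In section 4, we turn to the ordinary histogram, to collective variables of larger systems, and to discretely sampled data.

Open questions are listed in section 5, and two properties of (1.1) are proved in the appendix.

## 2. Density inference for equilibrium processes with inertia.

**2.1. The estimator.** The torus carries normalized Lebesgue measure. For $r>0$ write $r=n+\gamma$, where $n=\lceil r\rceil-1$ and $\gamma\in(0,1]$. The space $C^r$ consists of the functions with $n$ bounded derivatives, the last of which is $\gamma$-Hölder. Thus for integer $r$ the last derivative is Lipschitz.

We use the same notion for processes, in the sense of moments. Let $\|\cdot\|_p$ be the $L^p$ norm of a random variable. A process $X$ belongs to $\mathcal C^r$ if its paths are $n$ times continuously differentiable on $[0,2]$ and, for every $p<\infty$,

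$$\max_{j\le n}\|X^{(j)}_t\|_p\le C_p,\qquad \|X_t^{(n)}-X_u^{(n)}\|_p\le C_p|t-u|^\gamma\qquad(t,u\in[0,2]). \tag{2.1}$$

These classes decrease with $r$ and are algebras, by Hölder's inequality. Integration maps $\mathcal C^r$ to $\mathcal C^{r+1}$. If $r\ge1$, $X\in\mathcal C^r$, and $F\in C^r$, then $F(X)\in\mathcal C^r$ by the chain rule. In each case the new constants in (2.1) are controlled by the old ones.

ASSUMPTION 1. *The process $(Q_t,P_t,G_t)$ is stationary, with $Q_t\in\mathbb T^d$ and $\dot Q_t=P_t$, and has the following properties.*

1. *$G_t$ is a symmetric matrix with eigenvalues in a fixed compact subset of $(0,\infty)$. Given $(Q_t,G_t)$, the velocity $P_t$ has law $\mathcal N(0,G_t)$.*
2. *$P$ and $G$ belong to $\mathcal C^r$ for some $r>1$.*
3. *The strong mixing coefficients of the process satisfy $\sum_j\alpha(j)^{1/2}<\infty$.*

For (1.1) we take $G=\beta^{-1}I$. A variable $G$, which we assume to be observed, is needed in section 4.2.

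Let $\rho_\kappa=\mathbb Ee^{-i\kappa\cdot Q_0}$ for $\kappa\in\mathbb Z^d$. Fix an integer $m\ge\lceil r\rceil+1$ and a function $\chi\in C_c^\infty((0,2))$ with $\sum_{j\in\mathbb Z}\chi(t-j)=1$. For $T\ge2$, $N=\lfloor T\rfloor-1$, and $\kappa\ne0$, define

$$w_\kappa(t)=\frac{(\kappa\cdot P_t)^{2m}}{(2m-1)!!\,(\kappa\cdot G_t\kappa)^m},\qquad Y_j(\kappa)=\int\chi(t-j)\,w_\kappa(t)\,e^{-i\kappa\cdot Q_t}dt, \tag{2.2}$$

$$\hat\rho_\kappa=\frac1N\sum_{j=0}^{N-1}Y_j(\kappa),\qquad \hat\rho^{\Lambda}(x)=1+\sum_{0<|\kappa|\le\Lambda}\hat\rho_\kappa e^{i\kappa\cdot x}. \tag{2.3}$$

For a sequence $F(\kappa)$ we write $|F|_\Lambda^2=\sum_{\Lambda\le|\kappa|<2\Lambda}|F(\kappa)|^2$.

THEOREM 2.1. *Under Assumption* 1, $\mathbb E\hat\rho_\kappa=\rho_\kappa$, *and for all $\Lambda\ge1$ and $T\ge2$,*

$$\mathbb E\sum_{\Lambda\le|\kappa|<2\Lambda}|\hat\rho_\kappa-\rho_\kappa|^2\le C\,\frac{\Lambda^{d-1-2r}}{T}. \tag{2.4}$$

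*The constant depends only on $d,r,m,\chi$ and the bounds in Assumption* 1.

The proof rests on two lemmas. The first is deterministic. It controls the self-intersections and turning points of the path without any nondegeneracy assumption.

LEMMA 2.2. *Let $Q:[0,2]\to\mathbb R^d$ be twice continuously differentiable, let $P=\dot Q$, and set*

$$M=1+|P_0|+\int_0^2|\dot P_t|\,dt. \tag{2.5}$$

*Then, for every $c\in L^2(0,2)$ and $\Lambda\ge1$,*

$$\sum_{|\kappa|\le\Lambda}\Big|\int_0^2(\kappa\cdot P_t)\,c(t)\,e^{-i\kappa\cdot Q_t}dt\Big|^2\le C_d\,M^{d+1}\Lambda^{d+1}\|c\|_{L^2}^2.$$

*Proof.* Fix a unit vector $\theta$, and put $x=\theta\cdot Q$ and $v=\dot x$. By Sard's theorem, for almost every $y$ the set $\{t:x(t)=y\}$ consists of finitely many points $t_1<t_2<\cdots$, at which $v\ne0$. By Rolle's theorem, $v$ vanishes between $t_{j-1}$ and $t_j$, so that $|v(t_j)|\le\int_{t_{j-1}}^{t_j}|\dot v|$. Also $|v(t_1)|\le|v(0)|+\int_0^{t_1}|\dot v|$. Hence $\sum_j|v(t_j)|\le M$.

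The area formula gives

$$\int_0^2vc\,e^{-i\lambda x}dt=\int_{\mathbb R}f(y)e^{-i\lambda y}dy,\qquad f(y)=\sum_j\operatorname{sgn}v(t_j)\,c(t_j).$$

By the Cauchy–Schwarz inequality, $|f(y)|^2\le M\sum_j|c(t_j)|^2/|v(t_j)|$. A second use of the area formula yields $\|f\|_{L^2}^2\le M\|c\|^2_{L^2}$. Plancherel's theorem then gives

$$\int_{\mathbb R}\Big|\int_0^2vc\,e^{-i\lambda x}dt\Big|^2d\lambda\le2\pi M\|c\|_{L^2}^2. \tag{2.6}$$

To pass to the lattice, let $H(\eta)=\int(\eta\cdot P)c\,e^{-i\eta\cdot Q}dt$ for $\eta\in\mathbb R^d$. This is the Fourier transform of a distribution supported on the curve, which lies in a ball of radius $2M$. Choose a smooth $\psi$ supported in the unit ball with $|\hat\psi|\ge1$ on the unit ball. Then $H(\eta)\hat\psi(\eta/\Lambda)$ is the Fourier transform of a smooth function supported in a ball of radius $3M$. At most $CM^d$ of its translates by $2\pi\mathbb Z^d$ overlap at any point. Parseval's identity for its periodization therefore gives

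$$\sum_{|\kappa|\le\Lambda}|H(\kappa)|^2\le CM^d\int_{\mathbb R^d}|H(\eta)|^2|\hat\psi(\eta/\Lambda)|^2d\eta.$$

Write $\eta=\lambda\theta$ in polar coordinates. We have $H(\lambda\theta)=\lambda\int vc\,e^{-i\lambda x}dt$ and $\lambda^{d+1}|\hat\psi(\lambda\theta/\Lambda)|^2\le C\Lambda^{d+1}$, so (2.6) completes the proof. ∎

We now lift the random path $Q$ to $\mathbb R^d$ and define

$$I_j[c](\kappa)=\int_0^2\Big(\frac{\kappa\cdot P_t}{|\kappa|}\Big)^jc(t)\,e^{-i\kappa\cdot Q_t}dt.$$

LEMMA 2.3. *Let $r>1$ and $m\ge\lceil r\rceil+1$. If $P$ and a scalar process $a$ belong to $\mathcal C^r$, then*

$$\big\|\,|I_{2m}[\chi a]|_\Lambda\big\|_4\le C\Lambda^{(d-1)/2-r}\qquad(\Lambda\ge1).$$

*Proof.* Expand $(\kappa\cdot P/|\kappa|)^{j-1}$ in monomials and use $|P|\le M$. Lemma 2.2 gives, for $j\ge1$,

$$|I_j[c]|_\Lambda\le CM^{j+d}\Lambda^{(d-1)/2}\|c\|_{L^2}. \tag{2.7}$$

Since $r>1$, the variable $M$ has moments of all orders. If $j\ge2$ and $c$ is continuously differentiable with compact support in $(0,2)$, integration by parts gives

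$$I_j[c]=\frac1{i|\kappa|}\Big(I_{j-1}[\dot c]+(j-1)\sum_{l=1}^d\frac{\kappa_l}{|\kappa|}\,I_{j-2}[\dot P^lc]\Big). \tag{2.8}$$

Apply (2.8) $n$ times to $I_{2m}[\chi a]$, where $r=n+\gamma$. The result is $|\kappa|^{-n}$ times a finite sum of terms $I_j[c]$ with bounded coefficients and $j\ge2m-2n\ge4$. Each $c$ is a product of derivatives of $\chi a$ and $P$ of order at most $n$. Hence $c$ belongs to $\mathcal C^\gamma$, vanishes outside $\operatorname{supp}\chi$, and does not depend on $\kappa$.

It remains to gain a factor $\Lambda^{-\gamma}$. Let $c_\delta$ be a mollification of $c$ at scale $\delta=\delta_0/\Lambda$, with $\delta_0$ smaller than the distance from $\operatorname{supp}\chi$ to $\{0,2\}$. By (2.1), uniformly in $t$,

$$\|c(t)-c_\delta(t)\|_p\le C_p\Lambda^{-\gamma},\qquad\|\dot c_\delta(t)\|_p\le C_p\Lambda^{1-\gamma},\qquad\|\dot P_tc_\delta(t)\|_p\le C_p.$$

By Minkowski's inequality the same moment bounds hold for the $L^2(0,2)$ norms of these processes. Estimate $I_j[c-c_\delta]$ by (2.7), and $I_j[c_\delta]$ by (2.8) followed by (2.7). By Hölder's inequality, each contributes at most $C\Lambda^{(d-1)/2-\gamma}$ to $\big\|\,|I_j[c]|_\Lambda\big\|_4$. ∎

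*Proof of Theorem* 2.1. We have $\mathbb E[w_\kappa(t)\mid Q_t,G_t]=1$ and $\int\chi=1$. Thus $\mathbb EY_j(\kappa)=\rho_\kappa$.

For $\theta$ in $U=\{\frac12<|\theta|<2\}$, set $a_\theta(t)=(\theta\cdot G_t\theta)^{-m}$. Then $(2m-1)!!\,Y_0(\kappa)$ is the value of $I_{2m}[\chi a_\theta](\kappa)$ at $\theta=\kappa/|\kappa|$. Sobolev's inequality in the variable $\theta$ gives

$$|Y_0|_\Lambda^2\le C\sum_{|\nu|\le d}\int_U\big|I_{2m}[\chi\,\partial_\theta^\nu a_\theta]\big|_\Lambda^2\,d\theta.$$

The processes $\partial^\nu_\theta a_\theta$ belong to $\mathcal C^r$ uniformly in $\theta$. Lemma 2.3 therefore yields

$$\big\|\,|Y_0|_\Lambda\big\|_4\le C\Lambda^{(d-1)/2-r}. \tag{2.9}$$

We use the covariance inequality of [6]: centered Hilbert space valued variables $X,X'$ with strong mixing coefficient $\alpha$ satisfy $|\mathbb E\langle X,X'\rangle|\le C\alpha^{1/2}\|X\|_4\|X'\|_4$, with $C$ universal. Apply it to the stationary sequence $X_j=(Y_j(\kappa)-\rho_\kappa)_{\Lambda\le|\kappa|<2\Lambda}$. Since $X_j$ depends only on the process on $[j,j+2]$,

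$$\mathbb E\Big|\frac1N\sum_{j<N}X_j\Big|_\Lambda^2\le\frac CN\Big(1+\sum_j\alpha(j)^{1/2}\Big)\Lambda^{d-1-2r}.$$

As $N\ge T/3$, this proves (2.4). ∎

**2.2. Rates of convergence.** The ordinary empirical measure is singular when $d>1$ and has to be smoothed. The first part of the next theorem shows that the weighted one is already a function when the velocity is regular enough.

THEOREM 2.4. *Let Assumption* 1 *hold.*

1. *Suppose that $0\le\sigma<r-(d-1)/2$. Then $Q_0$ has a density $\rho\in H^\sigma(\mathbb T^d)$. The untruncated series $\hat\rho^\infty$ converges a.s. in $H^\sigma$, and*
$$\mathbb E\hat\rho^\infty=\rho,\qquad\mathbb E\|\hat\rho^\infty-\rho\|_{H^\sigma}^2\le C/T.$$
*Moreover, $\sqrt T(\hat\rho^\infty-\rho)$ converges in law in $H^\sigma$ to a centered Gaussian field.*

2. *Suppose that $Q_0$ has a density $\rho\in C^s$. Define $\varepsilon_T$ by* (1.2), *with $r$ as in Assumption* 1, *and let $\Lambda=\varepsilon_T^{-1/s}$. Then $\mathbb E\|\hat\rho^\Lambda-\rho\|^2_{L^2}\le C\varepsilon_T^2$ if $d-1\ne2r$. If $d-1=2r$, the bound is $CT^{-1}\log T$.*

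*Proof.* By (2.9) and Jensen's inequality, $\sum_{\Lambda\le|\kappa|<2\Lambda}|\rho_\kappa|^2\le C\Lambda^{d-1-2r}$. Multiply this bound and (2.4) by $\Lambda^{2\sigma}$ and sum over dyadic $\Lambda$. This proves part 1, except for the convergence in law.

Any finite set of Fourier coefficients is asymptotically normal, by the central limit theorem for stationary sequences with four moments and $\sum\alpha(j)^{1/2}<\infty$ [11, Theorem 18.5.3]. Tightness follows from the second moment bound with a slightly larger $\sigma$ and the compactness of the Sobolev embedding.

For part 2, Jackson's theorem gives $\sum_{|\kappa|>\Lambda}|\rho_\kappa|^2\le C\Lambda^{-2s}$. Hence

$$\mathbb E\|\hat\rho^\Lambda-\rho\|_{L^2}^2\le C\Lambda^{-2s}+\frac CT\sum_{1\le2^j\le\Lambda}2^{j(d-1-2r)},$$

and the stated choice of $\Lambda$ gives the result. ∎

In particular, if $r>d-\frac12$, then $\hat\rho^\infty$ is continuous and converges uniformly at the rate $T^{-1/2}$.

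## 3. Colored noise: The generalized Langevin equation.

**3.1. The minimax rate.** Each coordinate $i=1,\dots,d$ is coupled to an unobserved bath variable $R^i_t\in\mathbb R^\ell$:

$$\begin{cases}dQ^i_t=P^i_t\,dt,\\ dP^i_t=\big(-\partial_iV(Q_t)+b^{\mathsf T}R^i_t\big)dt,\\ dR^i_t=-\big(bP^i_t+AR^i_t\big)dt+\beta^{-1/2}\Sigma\,dW^i_t.\end{cases} \tag{3.1}$$

Here $b\in\mathbb R^\ell$, $A$ and $\Sigma$ are real $\ell\times\ell$ matrices, and the $W^i$ are independent Brownian motions.

ASSUMPTION 2.

- *The fluctuation-dissipation relation $\Sigma\Sigma^{\mathsf T}=A+A^{\mathsf T}$ holds, and the eigenvalues of $A$ have positive real part.*
- *The function $J(\omega)=|\Sigma^{\mathsf T}(i\omega+A^{\mathsf T})^{-1}b|^2$ is positive for all real $\omega$.*

Since $J$ is rational, even, and vanishes at infinity, $J(\omega)\asymp(1+\omega^2)^{-k}$ for an integer $k\ge1$. We call $k$ the *order* of the noise. Every order occurs. Take $\ell=k$, $b=e_1$, and $A=S+e_ke_k^{\mathsf T}$, where $S$ is skew-symmetric and tridiagonal with nonzero superdiagonal entries. Then $J$ is a multiple of $|\det(i\omega+A)|^{-2}$.

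The Gibbs measure, proportional to $\exp(-\beta(V(q)+\frac12|p|^2+\frac12|R|^2))$, is invariant for (3.1), and we start the process from it. Solving the last equation for $R$ gives (1.1) with

$$K(t)=b^{\mathsf T}e^{-tA}b,\qquad\xi^i_t=b^{\mathsf T}\Big(e^{-tA}R_0^i+\beta^{-1/2}\int_0^te^{-(t-u)A}\Sigma\,dW^i_u\Big).$$

The process $\xi$ is stationary, Gaussian, and independent of $(Q_0,P_0)$. Each coordinate has covariance $(2\pi\beta)^{-1}\int e^{i\omega t}J(\omega)d\omega$.

Let $\mathbb P_V$ be the law of $\{Q_t\}_{t\in[0,T]}$. For $s\ge2$ and $L>0$ define

$$\mathcal V(s,L)=\Big\{V:\|V\|_{C^s(\mathbb T^d)}\le L,\ \int V=0\Big\},\qquad\mathcal R_T=\inf_{\hat V}\sup_{V\in\mathcal V(s,L)}\mathbb E_V\|\hat V-V\|_{L^2}^2.$$

The infimum is over all estimators based on $\{Q_t\}_{t\in[0,T]}$, including those which use $A$, $b$, and $\Sigma$.

THEOREM 3.1. *Let Assumption* 2 *hold with noise of order $k$. Let $s\ge2$ and $r=\min\{s,k+\frac12\}$. Then, as $T\to\infty$:*

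1. *If $d-1\ne2r$, then $\mathcal R_T\asymp\varepsilon_T^2$, with $\varepsilon_T$ given by* (1.2).
2. *If $d-1=2r$ and $s\ge k+\frac12$, then $\mathcal R_T\asymp T^{-1}\log T$.*
3. *If $d-1=2r$ and $s<k+\frac12$, then $cT^{-1}\le\mathcal R_T\le CT^{-1}\log T$.*

*The upper bounds are attained by*

$$\hat V=-\beta^{-1}\log\max\{\hat\rho^\Lambda,e^{-2\beta L}\}+C', \tag{3.2}$$

*where $\Lambda=\varepsilon_T^{-1/s}$ and $C'$ is chosen so that $\int\hat V=0$. If $2r>d-1$, one may take $\Lambda=\infty$.*

The upper bounds follow from section 2 and the next lemma.

LEMMA 3.2. *Under the assumptions of Theorem* 3.1, *Assumption* 1 *holds with $G=\beta^{-1}I$ and $r=\min\{s,k+\frac12\}$, uniformly over $V\in\mathcal V(s,L)$. The bounds* (2.1) *for $P$ also hold conditionally on $Q_0=q$, uniformly in $q$.*

*Proof.* The proof is given in sections 6.1 and 6.2. ∎

*Proof of the upper bounds in Theorem* 3.1. The densities $\rho\propto e^{-\beta V}$ are uniformly bounded in $C^s$, so Theorem 2.4 applies uniformly in $V$. They are also bounded below by $e^{-2\beta L}$. The map $z\mapsto\log\max\{z,e^{-2\beta L}\}$ is Lipschitz, and subtracting the mean is a contraction in $L^2$. Thus $\|\hat V-V\|_{L^2}\le C\|\hat\rho^\Lambda-\rho\|_{L^2}$. ∎

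**3.2. Lower bounds.** Let $\varphi\in C^{s+k+1}(\mathbb R^d)$ be a compactly supported tensor product Daubechies wavelet [5]. For small dyadic scales $h=2\pi2^{-j}$ and $x\in h\mathbb Z^d/2\pi\mathbb Z^d$, set $\varphi_{h,x}=\varphi((\cdot-x)/h)$. These functions on $\mathbb T^d$ are mutually orthogonal and have mean zero. At each scale their supports have bounded overlap, and $\sum_x\|\varphi_{h,x}\|_{L^2}^2\asymp1$.

A local change of the potential can escape detection in two ways: the path may miss it, or the noise may hide it. These give the two bounds below.

LEMMA 3.3. *Suppose that $V$ and $V'=V+a\varphi_{h,x}$ belong to $\mathcal V(s,L)$, where $a>0$. Then*

$$\|\mathbb P_V-\mathbb P_{V'}\|_{TV}\le C\big(h^d+Th^{d-1}\big). \tag{3.3}$$

*If both potentials belong to $\mathcal V(s',L)$ for some $s'\ge\max\{2,k+\frac12\}$, then also*

$$\|\mathbb P_V-\mathbb P_{V'}\|_{TV}\le C\big(h^d+a\,(Th^{d-2k-2})^{1/2}\big). \tag{3.4}$$

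*The constants do not depend on $V,a,h,x$, or $T$.*

*Proof.* Let $B$ be a closed ball of radius $Ch$ containing the support of $\varphi_{h,x}$. The functions $e^{-\beta V}$ and $e^{-\beta V'}$ are bounded above and below and agree outside $B$. The two laws of $(Q_0,P_0)$ are therefore within $Ch^d$ in total variation. It suffices to compare the two dynamics (1.1) when both start from the equilibrium law for $V'$. Let $Q$ denote the stationary solution with potential $V'$.

If the two equations have the same initial data and noise, their solutions agree until $Q$ enters $B$. Choose $0\le\psi\le1$ equal to one on $B$, supported in the doubled ball, and with $|\nabla\psi|\le C/h$. The probability of entering $B$ by time $T$ is at most

$$\mathbb E\psi(Q_0)+\int_0^T\mathbb E\big[|\nabla\psi(Q_t)|\,|P_t|\big]dt\le C(h^d+Th^{d-1}).$$

This proves (3.3).

For (3.4), put $g(t)=a\nabla\varphi_{h,x}(Q_t)$. Then $Q$ solves (1.1) with potential $V$ and noise $\xi-g$. By Lemma 3.2, $P\in\mathcal C^{k+1/2}$. The chain rule gives, for $j\le k$,

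$$|g^{(j)}(t)|\le Cah^{-k-1}\mathbf 1_B(Q_t)\Big(1+\sum_{l<k}|P_t^{(l)}|\Big)^k.$$

By stationarity and the conditional bounds in Lemma 3.2,

$$\mathbb E\|g\|^2_{H^k(0,T)}\le Ca^2Th^{d-2k-2}. \tag{3.5}$$

Since $J$ is rational, even, and positive, we can write $J(\omega)=|F_1(i\omega)/F_2(i\omega)|^2$. Here $F_1,F_2$ are real polynomials with zeros in the open left half-plane, and $\deg F_2-\deg F_1=k$. Let $\mathcal G$ be the kernel on $[0,\infty)$ with Laplace transform $\beta^{-1/2}F_1/F_2$. Without changing the law of $Q$, we may take

$$\xi_t=\int_{-\infty}^t\mathcal G(t-t')\,d\widetilde W_{t'},$$

where $\widetilde W$ is a two-sided Brownian motion in $\mathbb R^d$ independent of $(Q_0,P_0)$.

On the event $Q_0\notin B$, the function $g$ vanishes near $t=0$, and we extend it by zero to negative times. The function $F_2/F_1$ is the sum of a polynomial of degree $k$ and the Laplace transform of an integrable kernel. Hence $g=\mathcal G*u$ for an adapted process $u$ which vanishes for $t<0$ and satisfies

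$$\|u\|_{L^2(0,T)}\le C\|g\|_{H^k(0,T)}.$$

Replacing $\xi$ by $\xi-g$ thus amounts to replacing $\widetilde W$ by $\widetilde W-\int_0^\cdot u$.

The law of a Brownian motion with adapted drift $u$ has relative entropy at most $\frac12\mathbb E\int_0^T|u|^2dt$ with respect to Wiener measure [13]. Apply this conditionally on $(Q_0,P_0)$ and on $\widetilde W$ before time zero. By Pinsker's and Jensen's inequalities, the two laws being compared are within

$$\mathbb P(Q_0\in B)+C\big(\mathbb E\|g\|^2_{H^k(0,T)}\big)^{1/2}$$

in total variation. Now (3.5) gives (3.4). ∎

*Proof of the lower bounds in Theorem* 3.1. We use Assouad's method [20]. Given an amplitude $a$ and a finite set $\mathcal H$ of dyadic scales, let

$$V_\tau=a\sum_{h\in\mathcal H}\sum_x\tau_{h,x}\varphi_{h,x},\qquad\tau_{h,x}\in\{0,1\}.$$

These potentials belong to $\mathcal V(s,L)$ if $a\sum_{h\in\mathcal H}h^{-s}$ is small enough.

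Suppose that changing any one coordinate of $\tau$ changes $\mathbb P_{V_\tau}$ by at most $\frac12$ in total variation. If $\tau$ is uniformly distributed, every rule for guessing a given coordinate then fails with probability at least $\frac14$. Apply this to the rule which rounds the corresponding wavelet coefficient of $\hat V$. By orthogonality,

$$\mathcal R_T\ge\frac{a^2}{16}\sum_{h\in\mathcal H}\sum_x\|\varphi_{h,x}\|^2_{L^2}\ge c\,a^2|\mathcal H|. \tag{3.6}$$

Fix a small dyadic scale $h_0$ and then a small constant $\eta>0$. For large $T$, each of the following choices satisfies the requirements for (3.6).

1. Take $\mathcal H=\{h_0\}$ and $a=\eta T^{-1/2}$. The potentials also belong to $\mathcal V(k+1,L)$, so (3.4) applies. This gives $\mathcal R_T\ge c/T$ in all cases.

2. If $d-1>2r$ and $s\ge k+\frac12$, take one scale $h\asymp T^{-1/(2s+d-2k-2)}$ and $a=\eta h^s$, and use (3.4). This gives $\mathcal R_T\ge cT^{-2s/(2s+d-2k-2)}=c\varepsilon_T^2$.

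3. If $d-1>2r$ and $s<k+\frac12$, take one scale $h\asymp\eta T^{-1/(d-1)}$ and $a=\eta h^s$, and use (3.3). This gives $\mathcal R_T\ge cT^{-2s/(d-1)}=c\varepsilon_T^2$.

4. If $d-1=2r$ and $s\ge k+\frac12$, then $d=2k+2$. Take all dyadic scales in $[T^{-1/(4s)},h_0]$ and $a=\eta T^{-1/2}$. Then $a\sum h^{-s}\to0$, and the bound (3.4) is at most $C(h_0^d+\eta)$ at every scale. This gives $\mathcal R_T\ge cT^{-1}\log T$. ∎

## 4. Comparison with common practice.

**4.1. The ordinary histogram.** Let $\mu_\kappa$ denote the coefficient (1.3). A kernel smoothing of the empirical measure has the form

$$\tilde\rho(x)=\sum_\kappa z_\kappa\mu_\kappa e^{i\kappa\cdot x}, \tag{4.1}$$

with deterministic square summable multipliers $z_\kappa$. These may depend on $T$, $s$, $L$, and the bath.

THEOREM 4.1. *Under the assumptions of Theorem* 3.1, *there is $c>0$ such that, for large $T$, every estimator* (4.1) *satisfies*

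$$\sup_{V\in\mathcal V(s,L)}\mathbb E_V\|\tilde\rho-\rho\|_{L^2}^2\ge\begin{cases}cT^{-1}\log T,&d=1,\\ cT^{-2s/(2s+d-1)},&d\ge2.\end{cases}$$

*Proof.* When $V=0$, the lifted increment $Q_t-Q_u$ is centered Gaussian with covariance at most $\beta^{-1}(t-u)^2I$. For $\kappa\ne0$ we then have $\rho_\kappa=0$ and

$$\mathbb E|\mu_\kappa|^2\ge\frac1{T^2}\int_0^T\!\!\int_0^Te^{-|\kappa|^2(t-u)^2/(2\beta)}\,dt\,du\ge\frac c{T|\kappa|}.$$

Fix $\Lambda\ge1$. If $|z_\kappa|\ge\frac12$ for all $0<|\kappa|\le\Lambda$, the risk at $V=0$ is at least $cT^{-1}\sum_{0<|\kappa|\le\Lambda}|\kappa|^{-1}$.

Otherwise choose $\kappa$ in this range with $|z_\kappa|<\frac12$, and take $\rho(x)=1+\eta|\kappa|^{-s}\cos(\kappa\cdot x)$. For a small $\eta$ independent of $\kappa$, the associated potential belongs to $\mathcal V(s,L)$. The squared bias is then at least $|1-z_\kappa|^2|\rho_\kappa|^2\ge c\Lambda^{-2s}$.

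The result follows on choosing $\Lambda=T^{1/(2s+d-1)}$ for $d\ge2$ and $\Lambda=T^{1/(4s)}$ for $d=1$. ∎

In every dimension, this lower bound is of larger order than the risk of $\hat\rho^\Lambda$ in Theorem 2.4. For example, take exponential memory, $d=3$, and a Lipschitz force ($s=2$). The smoothed histogram has worst-case error at least of order $T^{-1/3}$, whereas $\hat\rho^\infty$ with $m=3$ has error $O(T^{-1/2})$.

**4.2. Collective variables.** One often wants the distribution of a few functions of a large system. These need not satisfy any closed equation, but section 2 does not require one.

COROLLARY 4.2. *Let $(q_t,p_t)$ be the positions and velocities of the stationary solution of* (3.1) *on $\mathbb T^D$, with a smooth potential and with noise of order $k$ satisfying Assumption* 2. *Let $\zeta:\mathbb T^D\to\mathbb T^d$ be a smooth submersion with Jacobian matrix $\zeta'$, and set*

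$$Q_t=\zeta(q_t),\qquad P_t=\zeta'(q_t)p_t,\qquad G_t=\beta^{-1}\zeta'(q_t)\zeta'(q_t)^{\mathsf T}.$$

*If $d\le2k+1$, then $\hat\rho^\infty$ is an unbiased estimator of the density of $Q_0$ with mean squared $L^2$ error $O(1/T)$, whatever the value of $D$.*

*Proof.* Given $q_t$, the velocity $P_t$ has law $\mathcal N(0,G_t)$. The matrices $G_t$ are uniformly positive definite by compactness. By Lemma 3.2, the process is exponentially mixing and $P,G\in\mathcal C^{k+1/2}$. Apply part 1 of Theorem 2.4. ∎

**4.3. Sampling at discrete times.** Suppose that $(Q,P,G)$ is recorded only at multiples of $\Delta$, where $1/\Delta$ is an integer. Replace the integral in (2.2) by its Riemann sum, and denote the results by $Y_j^\Delta$ and $\hat\rho^\Delta_\kappa$.

THEOREM 4.3. *Under Assumption* 1, $\mathbb E\hat\rho_\kappa^\Delta=\rho_\kappa$. *If $\Lambda\ge1$ and $\Delta\le\Lambda^{-1-1/(2r)}$, then*

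$$\mathbb E\sum_{0<|\kappa|\le\Lambda}|\hat\rho^\Delta_\kappa-\hat\rho_\kappa|^2\le C\Lambda^{d-1-2r}/T.$$

*In particular, the rates in part* 2 *of Theorem* 2.4 *are preserved.*

*Proof.* The partition of unity property gives $\Delta\sum_j\chi(j\Delta)=1$, which proves unbiasedness. We claim that

$$\|Y_0^\Delta(\kappa)-Y_0(\kappa)\|_4\le C\Delta^r\qquad(0<|\kappa|\le\Lambda). \tag{4.2}$$

The process $c=\chi w_\kappa$ belongs to $\mathcal C^r$ uniformly in $\kappa$. By Poisson summation,

$$Y_0^\Delta(\kappa)-Y_0(\kappa)=\sum_{l\ne0}\int c\,e^{i\phi_l}dt,\qquad\phi_l(t)=\omega_lt-\kappa\cdot Q_t,\quad\omega_l=2\pi l/\Delta.$$

Let $E$ be the event $\{\Lambda M\le\pi/\Delta\}$, with $M$ as in (2.5). Choose $f\in C_c^\infty(\mathbb R)$ with $f(z)=1/(1-z)$ for $|z|\le\frac12$. The processes $f_l=f(\kappa\cdot P/\omega_l)$ belong to $\mathcal C^r$ uniformly. On $E$ we have $1/\dot\phi_l=f_l/\omega_l$, so that

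$$\int c\,e^{i\phi_l}dt=\frac i{\omega_l}\int\frac{d}{dt}(f_lc)\,e^{i\phi_l}dt.$$

Use this identity $n$ times. Then, as in Lemma 2.3, mollify the amplitude at scale $\delta_0/|\omega_l|$ and use the identity once more on the mollified part. On $E$, the $l$th term is thus bounded in $L^4$ by $C|\omega_l|^{-r}$. Since $r>1$, these bounds sum to $C\Delta^r$.

Next, $\Lambda\Delta\le\Delta^{1/(2r+1)}$ and $M$ has all moments, so $\mathbb P(E^c)\le C_p\Delta^p$ for every $p$. Both $Y_0^\Delta(\kappa)$ and $Y_0(\kappa)$ are bounded in $L^8$. This proves (4.2).

The sequence $Y_j^\Delta(\kappa)-Y_j(\kappa)$ is stationary and centered. The covariance inequality used for Theorem 2.1 bounds the sum in the statement by $C\Lambda^d\Delta^{2r}/T\le C\Lambda^{d-1-2r}/T$. ∎

When $r=s<(d-1)/2$, an error of order $\Lambda^{-s}$ is therefore reached with $T/\Delta\asymp\Lambda^{d+1/(2s)}$ snapshots of positions and velocities. Independent samples from $\rho$ require a number of order $\Lambda^{d+2s}$ for the same accuracy.

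## 5. Conclusions and future work.

For the colored noise considered here, a reweighted empirical measure estimates the potential at the minimax rate, up to a logarithm in one borderline case. The velocities must be retained, because they identify the grazing times responsible for the high-frequency error of the ordinary histogram. Once these times are suppressed, smoother trajectories give faster rates. Several questions remain.

• A logarithmic gap is left in part 3 of Theorem 3.1, where $s=(d-1)/2<k+\frac12$.

• We have determined rates and not constants. The moments of the weights grow quickly with $m$, and the practical gain at moderate $T$ has not been tested numerically.

• When $2r\le d-1$, the cutoff $\Lambda$ depends in general on $s$ and $r$. A data-driven choice would be useful.

• Theorem 2.1 allows non-Markovian dynamics, but we have verified its mixing hypothesis only for finite-dimensional Ornstein–Uhlenbeck baths. Other memory kernels, and errors in the recorded velocities, require further work.

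## 6. Appendix.

We prove Lemma 3.2. All constants are uniform over $V\in\mathcal V(s,L)$, a class on which $\nabla V$ is uniformly bounded and Lipschitz. Part 1 of Assumption 1 follows from the form of the Gibbs measure.

**6.1. Uniform mixing.** Geometric ergodicity of Markovian generalized Langevin equations is known for smooth potentials; see, e.g., [14]. We give a direct argument because we need uniformity for forces that are only Lipschitz.

First consider one coordinate of (3.1) with $V=0$. A left eigenvector $(a,c,w)\in\mathbb C\times\mathbb C\times\mathbb C^\ell$ of the drift matrix, with eigenvalue $\lambda$, satisfies

$$\lambda a=0,\qquad\lambda c=a-b^{\mathsf T}w,\qquad\lambda w=cb-A^{\mathsf T}w. \tag{6.1}$$

If $a\ne0$, then $\lambda=0$. If $a=0$, then (6.1) implies

$$\operatorname{Re}\lambda\,(|c|^2+|w|^2)=-\tfrac12|\Sigma^{\mathsf T}w|^2. \tag{6.2}$$

Suppose that $\Sigma^{\mathsf T}w=0$. In either case $\lambda=i\omega$ with $\omega$ real, so $w=c(i\omega+A^{\mathsf T})^{-1}b$ and $|c|^2J(\omega)=0$. This forces $c=0$, $w=0$, and $a=0$, a contradiction. Thus $\Sigma^{\mathsf T}w\ne0$ for every left eigenvector.

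By the Hautus criterion, the linear system is controllable, so its Gaussian transition law at time one is nondegenerate. By (6.2), the eigenvalues of the drift matrix $\mathcal A$ of $Z=(P,R)$ have negative real part.

Return now to a general $V$. Choose a norm $|\cdot|_*$ in which $e^{\mathcal A}$ has norm $\vartheta<1$. Since $\nabla V$ is bounded, variation of constants gives

$$\mathbb E\big[|Z_1|_*\mid Q_0,Z_0\big]\le\vartheta|Z_0|_*+C. \tag{6.3}$$

Next lift $X=(Q,Z)$ to Euclidean space, with $Q_0\in[0,2\pi)^d$, and write

$$X_t=e^{t\mathcal L}X_0+\int_0^te^{(t-u)\mathcal L}F(X_u)\,du+\Gamma_t.$$

Here $\mathcal L$ is the linear drift matrix, $F=(0,-\nabla V,0)$, and $\Gamma$ is the Gaussian stochastic convolution. We have shown that $\Gamma_1$ is nondegenerate. Gaussian regression gives $\Gamma_t=\Gamma_t^\perp+H(t)\Gamma_1$ on $[0,1]$, where $\Gamma^\perp$ is independent of $\Gamma_1$, $H$ is deterministic and bounded, $H(1)=I$, and $\Gamma_1^\perp=0$.

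Freeze $\Gamma^\perp$ and $X_0$, and write $X_1=\Psi(\Gamma_1)$. By Gronwall's inequality, $\Psi$ is Lipschitz with a uniform constant. Moreover $|\Psi(y)-y|\le C(1+|X_0|)$ for all $y$, so $\Psi$ is onto by Brouwer's fixed point theorem.

Let $E$ be a Borel subset of the unit ball. Since $E=\Psi(\Psi^{-1}E)$, the Lipschitz bound gives $\operatorname{Leb}(\Psi^{-1}E)\ge c\operatorname{Leb}(E)$. The set $\Psi^{-1}E$ lies in a centered ball of radius $C(1+|X_0|)$, on which the density of $\Gamma_1$ is bounded below. Hence for every $z>0$ there is $c_z>0$ such that

$$\mathbb P(X_1\in E\mid X_0)\ge c_z\operatorname{Leb}(E)\qquad\text{whenever }|Z_0|_*\le z. \tag{6.4}$$

We apply Harris's theorem in the form given in [10]. Under the drift condition (6.3) and the minorization (6.4) for a sufficiently large $z$, the law at time $j$ is within $C\vartheta_1^j(1+|Z_0|_*)$ of the invariant law in total variation. The constants $C$ and $\vartheta_1<1$ depend only on those in (6.3) and (6.4). Integrating over the Gibbs measure and using the Markov property gives $\alpha(j)\le C\vartheta_1^j$. ∎

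**6.2. Regularity of the velocity.** We condition on $Q_0=q$, which does not change the laws of $Z_0$ and $\xi$. Variation of constants shows that $Z_t$ has bounded moments of all orders on $[0,2]$, uniformly in $q$. The same then holds for $\dot P_t$, so $P\in\mathcal C^1$.

The Gaussian process $\xi$ has $k-1$ mean square derivatives, and

$$\mathbb E|\xi_t^{(k-1)}-\xi_0^{(k-1)}|^2\le C\int_{\mathbb R}\frac{\min\{1,\omega^2t^2\}}{1+\omega^2}\,d\omega\le C|t|.$$

By Gaussian moment bounds and Kolmogorov's continuity theorem, $\xi\in\mathcal C^{k-1/2}$.

Suppose that $P\in\mathcal C^a$ with $a\ge1$. Then the lift of $Q$ belongs to $\mathcal C^{a+1}$, and so does the memory term

$$\int_0^tK(t-u)P^i_u\,du=b^{\mathsf T}e^{-tA}\int_0^te^{uA}b\,P^i_u\,du.$$

Since $s-1\ge1$, the composition rule gives $\nabla V(Q)\in\mathcal C^{\min\{s-1,a+1\}}$. Equation (1.1) now shows that

$$P\in\mathcal C^{\min\{s,\,k+1/2,\,a+2\}}.$$

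After finitely many iterations, starting from $a=1$, we obtain $P\in\mathcal C^r$ with $r=\min\{s,k+\frac12\}>1$. The bounds are uniform in $q$, so they also hold without conditioning. ∎
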